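# A Scalar Convergence Proof for Positive Definite and Semi-definite Splitting Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang and Ma proved that the positive definite and semi-definite splitting (PPS) iteration for $Ax=b$ converges for every parameter $\alpha>0$, provided that $A=M+N$ with $M+M^*$ positive definite and $N+N^*$ positive semi-definite. We give a simpler proof of this theorem. A single inner product expresses each nonzero eigenvalue of the iteration matrix as $(q-r)/(q+r)$ with $\operatorname{Re}q>0$ and $r>0$. The proof needs no norm estimate, similarity transformation or auxiliary lemma, and it applies unchanged when $\alpha I$ is replaced by a Hermitian positive definite matrix. We also recover the usual upper bound for the spectral radius.

**Key words:** Linear systems, Splitting method, Non-Hermitian matrix, Positive definite matrix, Convergence analysis.

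## 1. Introduction

We consider the system of linear equations

$$Ax=b,\qquad A\in\mathbb C^{n\times n},\quad x,b\in\mathbb C^n, \tag{1.1}$$

where $A$ is positive definite but need not be Hermitian. Here a matrix $B$ is called *positive definite* if $\operatorname{Re}(z^*Bz)>0$ for all $z\neq0$, and *positive semi-definite* if $\operatorname{Re}(z^*Bz)\ge0$ for all $z$. In particular, a positive definite matrix is nonsingular.

Alternating splitting iterations go back to Peaceman and Rachford [10]. For (1.1), Bai, Golub and Ng [2] introduced the Hermitian and skew-Hermitian splitting method, and Bai, Golub, Lu and Yin [1] extended it to positive definite and skew-Hermitian splittings. Huang and Ma [5] allowed any splitting $A=M+N$ with $M$ positive definite and $N$ positive semi-definite. Their main result [5, Theorem 2.1] is that the resulting PPS iteration converges for every $\alpha>0$. Masoudi and Salkuyeh [8] later treated two semi-definite parts and a matrix shift.

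The standard proof rests on Kellogg's lemma [6]: the Cayley transform $(\alpha I-P)(\alpha I+P)^{-1}$ has 2-norm at most 1 if $P$ is positive semi-definite, and less than 1 if $P$ is positive definite. The iteration matrix is similar to a product of two such transforms, whose spectral radius is bounded by the product of their norms. In [5] the lemma is obtained by a spectral computation. The shortest route we know derives it from

$$\|(\alpha I+P)z\|_2^2-\|(\alpha I-P)z\|_2^2=4\alpha\operatorname{Re}(z^*Pz); \tag{1.2}$$

see [8, Remark 3.1]. The estimates can also be made along an eigenvector, as in [8, Theorem 3.1]. In each version one proves a contraction estimate for $M$, proves another for $N$, and combines the two.

In this work we avoid both estimates. We take the inner product of the eigenvalue equation with the difference between the eigenvector and its half-step. The resulting scalar equation is linear in $M$ and $N$. All that remains of Kellogg's lemma is its $1\times1$ case, used once: a point of the open right half-plane is nearer to $r>0$ than to $-r$. The norm argument can also be written in a few lines, so the saving lies mainly in the tools required. Remark 2.2 shows one concrete benefit.

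Two ingredients are borrowed. The vectors $w$ and $d$ of Section 2 form, up to scaling, a pair in the graph of the *splitting operator* of Eckstein and Bertsekas [4]. Our identity (2.6) is the complex linear form of the computation showing that this operator is monotone; see also Lions and Mercier [7] and Bauschke and Moursi [3, Lemma 2.1(ii)]. The idea of writing an eigenvalue as a quotient of two scalars comes from the familiar eigenvector proof of the Ostrowski–Reich theorem [9, 11]. Our contribution is to combine these into a direct proof of the PPS theorem. We are not aware of an earlier proof of this form.

We write $B^*$, $\rho(B)$ and $\|B\|_2$ for the conjugate transpose, the spectral radius and the 2-norm of $B$. The identity matrix is $I$, and $i=\sqrt{-1}$. The only outside result needed for the main theorem is that $\rho(B)<1$ implies $B^k\to0$.

Section 2 contains the proof. Section 3 recovers the known bound for the spectral radius and considers the two practical splittings of [5]. Section 4 works through a small example.

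## 2. Convergence of the PPS Method

Let $A=M+N$, where $M$ is positive definite and $N$ is positive semi-definite, and let $\alpha>0$. The PPS iteration is

$$\begin{cases}(\alpha I+M)x^{(k+\frac12)}=(\alpha I-N)x^{(k)}+b,\\[2pt] (\alpha I+N)x^{(k+1)}=(\alpha I-M)x^{(k+\frac12)}+b.\end{cases} \tag{2.1}$$

The matrices $A$, $\alpha I+M$ and $\alpha I+N$ are positive definite. Hence (1.1) has a unique solution $x_\star$, and (2.1) is well defined. Both equations of (2.1) hold when every iterate is replaced by $x_\star$. Subtracting gives $x^{(k)}-x_\star=S(\alpha)^k(x^{(0)}-x_\star)$, where

$$S(\alpha)=(\alpha I+N)^{-1}(\alpha I-M)(\alpha I+M)^{-1}(\alpha I-N). \tag{2.2}$$

It therefore suffices to show that $\rho(S(\alpha))<1$.

**Theorem 2.1** (Huang and Ma [5]). *Let $A=M+N\in\mathbb C^{n\times n}$ with $M$ positive definite and $N$ positive semi-definite. Then $\rho(S(\alpha))<1$ for every $\alpha>0$. Consequently, the iteration (2.1) converges to the solution of (1.1) from every initial vector.*

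**Proof.** Let $S(\alpha)x=\lambda x$ with $x\ne0$ and $\lambda\ne0$, and let $y=(\alpha I+M)^{-1}(\alpha I-N)x$. Then

$$(\alpha I+M)y=(\alpha I-N)x,\qquad (\alpha I-M)y=\lambda(\alpha I+N)x, \tag{2.3}$$

and the second equation shows that $y\ne0$. With $d=x-y$, the two equations read

$$\alpha y+Nx=\alpha x-My=:w, \tag{2.4}$$

$$w-\alpha d=\lambda(w+\alpha d). \tag{2.5}$$

Put $q=d^*w=x^*w-y^*w$. Use the first expression for $w$ in $x^*w$ and the second in $y^*w$. Since $x^*y-y^*x$ is purely imaginary,

$$\operatorname{Re}q=\operatorname{Re}\big[x^*Nx+y^*My+\alpha(x^*y-y^*x)\big]=\operatorname{Re}(x^*Nx)+\operatorname{Re}(y^*My)>0. \tag{2.6}$$

In particular $d\neq0$, so $r=\alpha d^*d>0$. Multiplying (2.5) by $d^*$ gives

$$\lambda=\frac{q-r}{q+r}. \tag{2.7}$$

Since $\operatorname{Re}q>0$ and $r>0$, we have $|q-r|<|q+r|$, and so $|\lambda|<1$. $\square$

**Remark 2.1.** To check (2.5), note that the two expressions in (2.4) give

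$$w+\alpha d=(\alpha I+N)x,\qquad w-\alpha d=(\alpha I-M)y. \tag{2.8}$$

**Remark 2.2.** Replace $\alpha I$ in (2.1) by a Hermitian positive definite matrix $\Sigma$, keeping the assumptions on $M$ and $N$. The proof holds word for word with $\Sigma$ in place of $\alpha$ and $r=d^*\Sigma d$, because $x^*\Sigma y-y^*\Sigma x$ is still purely imaginary. Convergence in this setting is known [8]. However, the norm argument must first transform the matrices by $\Sigma^{-1/2}$, as in [8], or pass to a weighted norm. Neither step is needed here.

## 3. A Bound for the Spectral Radius and Two Typical Splittings

The proof in [5] also yields an upper bound for $\rho(S(\alpha))$. To show that nothing is lost, we derive that bound from (2.6). Norms enter at this point because the bound is itself a norm. The results of this section are known and are not used in Theorem 2.1.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, for every $\alpha>0$,*

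$$\rho(S(\alpha))\le\sigma(\alpha):=\|(\alpha I-M)(\alpha I+M)^{-1}\|_2<1.$$

**Proof.** Since $\alpha I+M$ is nonsingular,

$$\sigma(\alpha)=\max_{\|z\|_2=1}\frac{\|(\alpha I-M)z\|_2}{\|(\alpha I+M)z\|_2}.$$

The maximum is attained, and expanding the squares as in (1.2) shows that it is less than 1.

Now let $\lambda\neq0$ be an eigenvalue of $S(\alpha)$, and keep the notation of Section 2. By (2.6), (2.8) and (1.2),

$$\|w+\alpha d\|_2^2=\|w-\alpha d\|_2^2+4\alpha\operatorname{Re}q\ge\|(\alpha I-M)y\|_2^2+4\alpha\operatorname{Re}(y^*My)=\|(\alpha I+M)y\|_2^2 .$$

Together with (2.5) and (2.8), this gives

$$|\lambda|=\frac{\|w-\alpha d\|_2}{\|w+\alpha d\|_2}\le\frac{\|(\alpha I-M)y\|_2}{\|(\alpha I+M)y\|_2}\le\sigma(\alpha).\qquad\square$$

Let $A$ be positive definite and $H=\frac12(A+A^*)$. Write $A=D+L+U$ for its diagonal, strictly lower triangular and strictly upper triangular parts. For $\eta,\omega\in\mathbb R$, Huang and Ma consider the splittings

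$$M=H+i\eta I,\qquad N=\tfrac12(A-A^*)-i\eta I, \tag{3.1}$$

$$M=D+L+U^*+i\omega I,\qquad N=U-U^*-i\omega I, \tag{3.2}$$

as well as (3.2) with $L$ and $U$ interchanged. In each case $N$ is skew-Hermitian, so $M+M^*=A+A^*$ and Theorems 2.1 and 3.1 apply. For (3.1) the bound is explicit.

**Corollary 3.1** ([5, Theorem 3.1]). *Let $A$ be positive definite, and let $h_{\min}$ and $h_{\max}$ be the extreme eigenvalues of $H$. For the splitting (3.1), any $\alpha>0$ and any $\eta\in\mathbb R$,*

$$\rho(S(\alpha))^2\le1-\min_{h\in\{h_{\min},\,h_{\max}\}}\frac{4\alpha h}{(\alpha+h)^2+\eta^2}.$$

**Proof.** A unitary diagonalization of $H$ shows that $\sigma(\alpha)^2$ is the maximum, over the eigenvalues $h$ of $H$, of

$$\frac{(\alpha-h)^2+\eta^2}{(\alpha+h)^2+\eta^2}=1-\frac{4\alpha}{g(h)},\qquad g(h)=\frac{\alpha^2+\eta^2}{h}+2\alpha+h.$$

The function $g$ is positive and convex for $h>0$, so the maximum occurs at $h_{\min}$ or $h_{\max}$. Now apply Theorem 3.1. $\square$

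## 4. A Worked Example

**Example 4.1.** Take $\alpha=1$ and the splitting (3.2) with $\omega=0$ for

$$A=\begin{pmatrix}1&1\\0&1\end{pmatrix},\qquad M=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad N=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Equations (2.3) hold with $x=(-1,1)^T$, $y=(-1,\frac12)^T$ and $\lambda=\frac12$. Here $d=(0,\frac12)^T$ and $w=(0,\frac32)^T$, so

$$q=\tfrac34=x^*Nx+y^*My,\qquad r=\tfrac14,\qquad \frac{q-r}{q+r}=\tfrac12,$$

in agreement with (2.6) and (2.7). Since $I-M$ is singular, the other eigenvalue is $0$, and $\rho(S(1))=\frac12$.

For the splitting (3.2), [5, Theorem 3.3(2)] offers $\max_j|\alpha-i\omega-a_{jj}|/|\alpha+i\omega+a_{jj}|$ as an approximate bound for the spectral radius. This quantity is $0$ in the present example. It therefore cannot be read as a strict mathematical upper bound, and we have not reproduced it in Section 3.
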